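# MixedHull: A Near-Optimal $\tilde O(1/\sqrt{mT})$ Rate Algorithm for Nonsmooth Mixed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lipschitz convex risk can be minimized to error $O(1/\sqrt m)$ from $m$ full subgradients, or to error $O(1/\sqrt T)$ from $T$ sampled losses. Variance reduction combines these two sources of information, but its dimension-free guarantees rely on smoothness or on proximal access to all the losses. We show that the two budgets multiply even when the losses are nonsmooth and the full oracle returns only a subgradient. For mixtures of piecewise linear losses with separated slopes, which include all Lipschitz convex losses of a linear prediction and the multiclass hinge loss, we obtain error $\tilde O(1/\sqrt{mT})$ in every dimension. A lower bound for all algorithms shows that this is the minimax rate of the class up to logarithmic factors. Without separation we obtain $\tilde O(m^{-1/3}T^{-1/2})$ for $m\le T$.

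## 1 Introduction

Consider the empirical risk minimization problem

$$\min_{w\in\mathcal W}\ \mathcal G(w):=\frac1n\sum_{i=1}^n g_i(w),$$

where the losses $g_i$ are convex and Lipschitz and $\mathcal W$ is a bounded convex domain. We do not assume smoothness. Support vector machines, least absolute deviations and quantile regression are standard examples.

The subgradient method reaches error $O(1/\sqrt m)$ after $m$ full subgradients. Stochastic gradient descent (SGD) reaches $O(1/\sqrt T)$ after $T$ samples. In high dimension, each rate is optimal for its own oracle [2].

Mahdavi and Jin [1] introduced **mixed optimization**, in which an algorithm uses both of the following:

- a stochastic oracle $\mathcal O_s$, which returns a uniformly sampled loss $g_i$ as a function;
- a full oracle $\mathcal O_f$, which returns a (sub)gradient of $\mathcal G$ at a query point.

For smooth losses, $O(\log T)$ full gradients improve the stochastic rate to $O(1/T)$ [1, 5]. The corresponding entry for Lipschitz losses is blank in the table of rates in [1].

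The difficulty is that a nonsmooth gradient can jump under an arbitrarily small move, so a full gradient at one point need not be a useful control variate nearby. Stored samples do estimate the gradient well at any fixed point. The iterates, however, depend on those samples, and at such points the estimate can be wrong by a constant.

| Losses | Full only | Stochastic only | Mixed, upper bound | Mixed, lower bound |
|---|---|---|---|---|
| Separated (Definition 1) | $1/\sqrt m$ | $1/\sqrt T$ | $1/\sqrt{mT}$ | $1/\sqrt{mT}$ |
| Piecewise linear, $m\le T$ | $1/\sqrt m$ | $1/\sqrt T$ | $m^{-1/3}T^{-1/2}$ | $1/\sqrt{mT}$ |

*Table 1: Dimension-free rates with $m$ calls to $\mathcal O_f$ and $T$ calls to $\mathcal O_s$, for constant separation and up to logarithms of $m$, $T$ and the number of pieces. The last two columns are proved here.*

This paper addresses the following question:

> *Without smoothness, are full subgradients and sampled losses worth more together than the better of the two alone?*

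They are. For separated losses our algorithm, MixedHull, attains the rate that SGD would attain with $mT$ samples, up to logarithmic factors. Thus $T$ sampled losses divide the number of full subgradients needed by nearly $T$, and no algorithm does better.

In particular, the rate $O(1/T)$ takes $\tilde\Theta(T)$ full subgradients on this class, against order $T^2$ without samples. With only $O(\log T)$ full subgradients, the worst-case stochastic rate can improve by at most a factor $O(\sqrt{\log T})$. The results apply when the aggregate subgradient is a black box and a limited number of individual losses can be inspected.

**Outline.** Section 2 reviews earlier work and Section 3 defines the model. Section 4 presents the algorithm and the three main theorems. Section 5 analyzes MixedHull, and Section 6 lists open questions. The appendices contain the remaining proofs.

## 2 Related Work

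**Smooth mixed optimization.** MixedGrad [1] and SVRG [3] correct stochastic gradients by occasional full gradients. Katyusha [4] accelerates this approach, and Song, Jiang and Ma [5] reach error $O(1/T)$ in $O(\log\log T)$ epochs of $T$ samples each. Jin, Karmarkar, Sidford and Wang [6] improve the trade-off between the oracles by reusing samples. These finite-sum results require smooth losses.

**Nonsmooth finite sums.** Faster rates are available if every loss can be smoothed or accessed through its proximal map [7, 8, 9]. A full pass of that kind is a stronger oracle than $\mathcal O_f$. Randomized smoothing [10] uses only subgradients, and Huang [11] combines it with SVRG, with bounds that depend on the dimension. Arjevani and Shamir [12] asked whether similarity between nonsmooth local objectives reduces communication. Zhang and Jaillet [13] answer this under an assumed similarity bound, with local computation on every machine. We know of no earlier dimension-free guarantee better than $O(1/\sqrt{m+T})$ for our class and oracles.

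**Techniques.** We use Gaussian smoothing [10], nested reference points [14], optimistic online updates [15], and gradients evaluated at averaged iterates [16]. Paying for variance with a Bregman divergence comes from Katyusha [4]. Our version uses many time lags, in the manner of Zames–Falb multipliers [17]. The lower bound is a direct sum of the instances of Garg, Kothari, Netrapalli and Sherif [18]. The new ingredient is a *set-valued* control variate.

## 3 Preliminaries

Norms are Euclidean. The domain $\mathcal W\subset\mathbb R^d$ is closed, convex and contained in a ball of radius $R$. As in randomized smoothing, the losses are defined on all of $\mathbb R^d$ and $\mathcal O_f$ may be queried outside $\mathcal W$. We count oracle calls only, so computation on sampled losses is free. The letter $C$ denotes absolute constants. The support function of a set $P$ is $H_P(u)=\max_{p\in P}\langle p,u\rangle$, and sums of sets are Minkowski sums.

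**Definition 1 (Separation).** Let $\rho\in(0,1]$. A function $g=\max_j\ell_j$ is *$(K,\rho)$-separated* if it has at most $K$ affine pieces $\ell_j$, their slopes satisfy $\|a_j\|\le1$, and each $j$ has a unit vector $e_j$ with

$$\langle a_j-a_i,e_j\rangle\ge\rho\qquad\text{for all } i\ne j .$$

Equivalently, each slope is at distance at least $\rho$ from the convex hull of the others.

We allow each loss $g_i$ to be a probability mixture of such functions, given with its representation. No relation between different losses is assumed. Two families of examples, for a feature vector with $\|\xi\|\le1$, are the following.

- *Linear prediction.* A convex 1-Lipschitz $\phi:\mathbb R\to\mathbb R$ can be written as $\phi(u)=\phi(0)+\alpha u+\int(|u-b|-|b|)\,\nu(db)$, where $\nu=\phi''/2$ and $|\alpha|+\nu(\mathbb R)\le1$. Hence $\phi(\langle \xi,w\rangle)$ is a mixture of $(2,1)$-separated functions.
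- *Multiclass prediction.* The $K$-class hinge loss, divided by $\sqrt2$, is a mixture of $(K,1/\sqrt2)$-separated functions. So is the multinomial logistic loss with the same scaling, since log-sum-exp is an expected maximum with Gumbel offsets.

In both cases, features of norm less than one are handled by mixing with a constant function.

After each call to $\mathcal O_s$ we draw one member of the mixture. We may therefore assume that $\mathcal O_s$ returns independent copies of a random $(K,\rho)$-separated function $g$ with $\mathbb E g=\mathcal G$.

Piece $j$ is *active* at $w$ if $\ell_j(w)=g(w)$, and $j(w)$ denotes the first active piece. For almost every $w$, the active piece is almost surely unique and $\nabla\mathcal G(w)=\mathbb E\,a_{j(w)}$. An active piece $j$ stays active when $w$ moves in the direction $e_j$.

**Definition 2 (Nearly active pieces).** For $s\ge0$, let $J_g(w,s)=\{j:\ j\text{ is active at }w+se_j\}$.

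This set contains $j(w)$ and grows with $s$. Each of its members satisfies $g(w)-\ell_j(w)\le2s$.

Let $\Lambda=\lceil\log_2(4KmT)\rceil\ge2$ and $\zeta\sim N(0,\sigma^2I)$. Put $f_g(x)=\mathbb E_\zeta\, g(x+\zeta)$ and $\mathcal F=\mathbb E f_g$. The Gaussian maximal inequality gives

$$\mathbb E\max_j|\langle a_j,\zeta\rangle|\le\Lambda\sigma,\qquad \mathcal G\le\mathcal F\le\mathcal G+\Lambda\sigma. \tag{1}$$

The Bregman divergence of $f_g$ is

$$D_g(x',x):=f_g(x')-f_g(x)-\langle\nabla f_g(x),x'-x\rangle=\mathbb E_\zeta\big[g(x'+\zeta)-\ell_{j(x+\zeta)}(x'+\zeta)\big], \tag{2}$$

and $D=\mathbb E D_g$ is that of $\mathcal F$. Throughout, $w_*$ minimizes $\mathcal F$ over $\mathcal W$.

## 4 Mixed Subgradient Descent with Set-Valued Predictions

The algorithm uses the samples to predict a convex set near which the full gradient must lie. It handles this set by a proximal step, and uses $\mathcal O_f$ only to measure the displacement of the gradient from the set. The set must be large enough to absorb jumps between pieces, yet thin in the direction of $w_*$. Gaussian perturbation makes both possible, because near ties between pieces become rare.

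Assume $m,T\ge8\Lambda$. Let $M=\lfloor m/(2\Lambda)\rfloor$, let $B=2^L$ be the largest power of two not exceeding $T/(2\Lambda)$, and let $N=MB$. Then $L+2\le\Lambda$ and $N\ge mT/(16\Lambda^2)$. For $k=0,\dots,L$ set

$$h_k=2^kM,\qquad \beta_k=\frac{B}{4\Lambda2^k},\qquad \sigma=\frac{\Lambda^3R}{\rho\sqrt N},\qquad \tau=\frac{\rho\sigma}{128\Lambda^3},\qquad \eta=\frac{\rho\tau}{2C_1\Lambda^5},$$

where $C_1$ is the absolute constant in (5) below.

The algorithm runs for $\Lambda$ epochs of $N$ steps. It draws a loss $g^t$ whenever $M$ divides $t$. At step $t$, the *anchor* of level $k$ is the earlier iterate $x_{t-h_k}$. For a loss $g$ and a perturbation $\zeta$, let

$$J_k=J_g\big(x_{t-h_k}+\zeta,\ (k+1)\tau\big).$$

Call level $k$ *renewed* if $k=L$ or $J_k\not\subseteq J_{k+1}$. Starting from $c_{L+1}=0$, define for $k=L,\dots,0$

$$(P_k,c_k)=\begin{cases}\big(\operatorname{conv}\{a_j-c_{k+1}:j\in J_k\},\ \ a_{j(x_{t-h_k}+\zeta)}\big)&\text{if level $k$ is renewed},\\[2pt] \big(\{0\},\ \ c_{k+1}\big)&\text{otherwise.}\end{cases}$$

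These polytopes satisfy

$$a_j\in P_0+\dots+P_L\qquad\text{for every }j\in J_0. \tag{3}$$

Indeed, if $k$ is the smallest renewed level, then $j\in J_k$ and $a_j=(a_j-c_{k+1})+\sum_{i>k}(c_i-c_{i+1})$.

Let $\hat P_{t,k}(\zeta)$ be the Minkowski average of $P_k$ over the $2^k$ losses $g^{t'}$ with $t-h_k<t'\le t$. The polytope $P_k$ involves only the anchors of levels $k,\dots,L$, and these $2^k$ losses are independent of those anchors. Low levels have few samples, but they are rarely renewed. Finally, define the predicted set and a convex model by

$$\hat P_t(\zeta)=\sum_k\hat P_{t,k}(\zeta),\qquad \psi_t(z)=\mathbb E_\zeta\sum_kH_{\hat P_{t,k}(\zeta)}(z-x_{t-h_k}).$$

**Algorithm 1: MixedHull**

1. Choose any $\bar w\in\mathcal W$.
2. Repeat for $\Lambda$ epochs:
   1. Set $y_0=\bar w$ and $x_t=\bar w$ for $t\le0$. Draw a new loss $g^t$ for each multiple $t$ of $M$ in $(-N,0]$.
   2. For $t=1,\dots,N$:
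      - If $M$ divides $t$, draw $g^t$ from $\mathcal O_s$.
      - Set $z_t=\arg\min_{z\in\mathcal W}\ \psi_t(z)+\|z-y_{t-1}\|^2/(2\eta)$.
      - Set $x_t=\big(z_t+\sum_k\beta_kx_{t-h_k}\big)\big/\big(1+\sum_k\beta_k\big)$.
      - Draw a new $\zeta_t\sim N(0,\sigma^2I)$.
      - With probability $1/B$, obtain $v_t=\nabla\mathcal G(x_t+\zeta_t)$ from $\mathcal O_f$, let $r_t$ be $v_t$ minus its projection onto $\hat P_t(\zeta_t)$, and set $y_t=z_t-\eta Br_t$. Otherwise set $y_t=z_t$.
   3. Replace $\bar w$ by a uniformly random one of $x_1,\dots,x_N$.
3. Return $\bar w$.

The number of stochastic calls is $2B\Lambda\le T$. The number of full calls is binomial with mean $M\Lambda\le m/2$. If it is about to exceed $m$, the algorithm stops and returns any point of $\mathcal W$. In the excluded cases we run SGD if $m<8\Lambda$, and otherwise the subgradient method.

**Theorem 1.** *Suppose every loss is a mixture of $(K,\rho)$-separated functions. For all $m,T\ge1$ and all $n,d$, MixedHull makes at most $m$ calls to $\mathcal O_f$ and $T$ calls to $\mathcal O_s$, and*

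$$\mathbb E\,\mathcal G(\bar w)-\min_{\mathcal W}\mathcal G\le\frac{C\Lambda^6R}{\rho\sqrt{mT}}.$$

**Theorem 2.** *Let $m,T\ge1$, and let $\mathcal W$ be the centered ball of radius $R$ in dimension $128mT$. For every randomized algorithm making at most $m$ calls to $\mathcal O_f$ and $T$ calls to $\mathcal O_s$, there are $8T$ losses, each $(16m,1)$-separated, and a subgradient oracle for which its output $\bar w\in\mathcal W$ satisfies*

$$\mathbb E\,\mathcal G(\bar w)-\min_{\mathcal W}\mathcal G\ge\frac{R}{23\sqrt{mT}}.$$

Together these give the minimax rate $\tilde\Theta(R/\sqrt{mT})$ for constant $\rho$ and $K\ge16m$. A polynomial gain survives when separation is dropped.

**Theorem 3.** *Suppose every loss is convex and 1-Lipschitz, with $\mathbb E\sup_w\langle\nabla g_i(w),Z\rangle\le\Gamma$ for $Z\sim N(0,I)$ and some $\Gamma\ge1$. The supremum is over points of differentiability. For $m\le T$, a variant of MixedHull with the same budgets satisfies*

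$$\mathbb E\,\mathcal G(\bar w)-\min_{\mathcal W}\mathcal G\le\frac{CR\sqrt\Gamma\,\log^2(4mT)}{m^{1/3}\sqrt T}.$$

For arbitrary maxima of $K$ affine functions with slopes of norm at most one, we can take $\Gamma=\sqrt{2\ln(2K)}$.

## 5 Convergence Analysis

We prove Theorem 1 here. Theorems 2 and 3 are proved in Appendices D and E. Progress is measured by

$$\Phi(x)=\langle\nabla\mathcal F(x),x-w_*\rangle=\big[\mathcal F(x)-\mathcal F(w_*)\big]+D(w_*,x).$$

On $\mathcal W$ both terms are nonnegative and $\Phi\le2R$. The main step is that each epoch halves $\Phi$, up to a small error.

**Theorem 4.** *An epoch started at $x_0\in\mathcal W$ and run without the cap on full calls satisfies*

$$\frac1N\sum_{t=1}^N\mathbb E\,\Phi(x_t)\le\frac12\Phi(x_0)+C\Lambda^2\sigma .$$

We first deduce the main result.

*Proof of Theorem 1.* If $m<8\Lambda$ or $T<8\Lambda$, the classical bounds $2R/\sqrt T$ and $2R/\sqrt m$ suffice. Otherwise, Theorem 4 shows that the uncapped algorithm has $\mathbb E\,\Phi(\bar w)\le2^{1-\Lambda}R+C\Lambda^2\sigma$. By (1), its error in $\mathcal G$ is at most $\Phi(\bar w)+\Lambda\sigma$.

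By Chernoff's bound, the cap is exceeded with probability at most $e^{-m/6}\le e^{-\Lambda}$, which adds at most $2Re^{-\Lambda}$ to the error. The result follows from $2^{-\Lambda}\le1/(mT)$ and $\sigma\le4\Lambda^4R/(\rho\sqrt{mT})$. ∎

### 5.1 Proof of Theorem 4

For the analysis, define $v_t$ and $r_t$ at every step, whether or not the oracle is called. Put

$$S=\sum_{t=1}^N\langle\nabla\mathcal F(x_t),z_t-w_*\rangle,\qquad \mathcal D=\sum_{t=1}^N\sum_{k=0}^L2^{-k}D(x_{t-h_k},x_t).$$

The width of the level-$k$ prediction in the direction of $w_*$ is

$$\omega_{t,k}=H_{\hat P_{t,k}(\zeta_t)}(w_*-x_{t-h_k})+H_{\hat P_{t,k}(\zeta_t)}(x_{t-h_k}-w_*).$$

The first two lemmas bound $S$ from both sides.

**Lemma 1.** $\displaystyle S\ge\sum_t\Phi(x_t)-\frac N4\Phi(x_0)+\frac B{4\Lambda}\mathcal D.$

**Lemma 2.** $\displaystyle \mathbb ES\le\frac{2R^2}\eta+\frac{\eta B}2\sum_t\mathbb E\|r_t\|^2+\sum_{t,k}\mathbb E\,\omega_{t,k}.$

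The next two show that renewals are rare and that the predicted sets are thin. In both, $g$ is a fixed $(K,\rho)$-separated function, $x,x'\in\mathcal W$ and $0\le s\le\Lambda\tau$.

**Lemma 3.** $\displaystyle \Pr_\zeta\big[J_g(x+\zeta,s)\not\subseteq J_g(x'+\zeta,s+\tau)\big]\le\frac{2D_g(x',x)}{\rho\tau}+\frac1{mT}.$

**Lemma 4.** $\displaystyle \mathbb E_\zeta\max_{i,j\in J_g(x+\zeta,s)}\langle a_i-a_j,w_*-x\rangle\le\frac{D_g(w_*,x)}{8\Lambda}+3\Lambda\sigma.$

The last lemma controls the sampling error in all directions at once. This makes the dependence of $x_t$ on the samples harmless.

**Lemma 5.** *Let $P,P^1,\dots,P^b$ be i.i.d. polytopes with at most $K$ vertices, all of norm at most 2. Then*

$$\mathbb E\sup_{\|u\|\le1}\Big|\mathbb EH_P(u)-\frac1b\sum_iH_{P^i}(u)\Big|^2\le\frac{C\ln^3(2bK)}{b}\Pr[P\ne\{0\}].$$

**Bounding the residuals.** Fix $t$. Write $\mathbb E_g$ and $\Pr_g$ for averages over an independent loss, with the iterates and $\zeta_t$ held fixed. Let

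$$p=\Pr_g[j(x_t+\zeta_t)\notin J_0],\qquad \varepsilon_k=\sup_{\|u\|\le1}\big|\mathbb E_gH_{P_k}(u)-H_{\hat P_{t,k}(\zeta_t)}(u)\big|.$$

Any two slopes are within distance 2, so (3) gives $\langle v_t,u\rangle\le\sum_k\mathbb E_gH_{P_k}(u)+2p$ whenever $\|u\|\le1$. Therefore

$$\|r_t\|=\max_{\|u\|\le1}\big[\langle v_t,u\rangle-H_{\hat P_t(\zeta_t)}(u)\big]\le2p+\sum_k\varepsilon_k,\qquad \|r_t\|^2\le\Lambda\Big(4p+\sum_k\varepsilon_k^2\Big). \tag{4}$$

Since $\zeta_t$ is independent of the iterates up to $x_t$, Lemma 3 with $s=0$ gives

$$\mathbb Ep\le\frac{2\,\mathbb ED(x_{t-h_0},x_t)}{\rho\tau}+\frac1{mT}.$$

Now condition on $\zeta_t$ and the anchors of levels $k,\dots,L$. The losses in $\hat P_{t,k}$ remain i.i.d. copies of $g$: either they were drawn after these anchors were fixed, or all these anchors equal $x_0$. Lemma 5 followed by Lemma 3 gives, for $k<L$,

$$\mathbb E\varepsilon_k^2\le C\Lambda^32^{-k}\Big(\frac{2\,\mathbb ED(x_{t-2h_k},x_{t-h_k})}{\rho\tau}+\frac1{mT}\Big).$$

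Lemma 5 also gives $\mathbb E\varepsilon_L^2\le C\Lambda^3/B$. Sum (4) over $t$ and shift the time index by $h_k$ at level $k$. The divergences with $t\le h_k$ vanish, so

$$\sum_t\mathbb E\|r_t\|^2\le C_1\Lambda^4\Big(\frac{\mathbb E\mathcal D}{\rho\tau}+\frac NB\Big). \tag{5}$$

The constant $C_1$ does not depend on $\eta$.

**Bounding the widths.** Each $P_k$ is $\{0\}$ or a translate of $\operatorname{conv}\{a_j:j\in J_k\}$, and widths add under Minkowski sums. By the same independence, Lemma 4 gives $\mathbb E\,\omega_{t,k}\le\mathbb E\,\Phi(x_{t-h_k})/(8\Lambda)+3\Lambda\sigma$. Since $\sum_kh_k\le2N$ and $\Lambda\ge2$,

$$\sum_{t,k}\mathbb E\,\omega_{t,k}\le\frac18\sum_t\mathbb E\,\Phi(x_t)+\frac N8\Phi(x_0)+3N\Lambda^2\sigma. \tag{6}$$

**Combining the bounds.** By (5) and the choice of $\eta$, the residual term in Lemma 2 is at most $\frac B{4\Lambda}\mathbb E\mathcal D+N\sigma$. Its first part cancels the last term of Lemma 1. With (6), this leaves

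$$\frac78\sum_t\mathbb E\,\Phi(x_t)\le\frac{3N}8\Phi(x_0)+\frac{2R^2}\eta+4N\Lambda^2\sigma.$$

The parameters satisfy $2R^2/\eta=512C_1N\Lambda^2\sigma$. Dividing by $7N/8$ proves Theorem 4. ∎

## 6 Conclusions

For mixtures of separated piecewise linear losses, the minimax rate of mixed optimization is $\tilde\Theta(1/\sqrt{mT})$. Full subgradients and samples therefore reinforce each other without smoothness, although a logarithmic number of full calls no longer changes the exponent of $T$.

Several questions remain. For general piecewise linear losses, Theorems 2 and 3 leave the exponent of $m$ between $1/3$ and $1/2$. For arbitrary Lipschitz convex losses, Theorem 3 has $\Gamma=\sqrt d$, and we do not know whether a dimension-free polynomial gain is possible. The lower bound uses $16m$ pieces, so subclasses such as the binary hinge loss may admit faster rates. Finally, MixedHull evaluates Gaussian integrals and solves convex programs over its stored samples, and an implementation with cheap steps would be valuable.

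## A Proof of Lemmas 1 and 2

*Proof of Lemma 1.* The update of $x_t$ says that $z_t=x_t+\sum_k\beta_k(x_t-x_{t-h_k})$. Hence

$$\langle\nabla\mathcal F(x_t),z_t-w_*\rangle=\Phi(x_t)+\sum_k\beta_k\big[\mathcal F(x_t)-\mathcal F(x_{t-h_k})+D(x_{t-h_k},x_t)\big].$$

All iterates lie in $\mathcal W$, so telescoping gives

$$\sum_t\big[\mathcal F(x_t)-\mathcal F(x_{t-h_k})\big]\ge-h_k\big[\mathcal F(x_0)-\mathcal F(w_*)\big]\ge-h_k\Phi(x_0).$$

Finally, $\sum_k\beta_kh_k=(L+1)N/(4\Lambda)\le N/4$. ∎

*Proof of Lemma 2.* Write $y_t=z_t-\eta\tilde r_t$. The optimality of $z_t$ and expansion of a square give

$$\psi_t(z_t)-\psi_t(w_*)\le\frac{\|y_{t-1}-w_*\|^2-\|z_t-w_*\|^2}{2\eta},$$

$$\langle\tilde r_t,z_t-w_*\rangle=\frac{\|z_t-w_*\|^2-\|y_t-w_*\|^2}{2\eta}+\frac\eta2\|\tilde r_t\|^2.$$

Summing over $t$,

$$\sum_t\big[\psi_t(z_t)-\psi_t(w_*)+\langle\tilde r_t,z_t-w_*\rangle\big]\le\frac{2R^2}\eta+\frac\eta2\sum_t\|\tilde r_t\|^2. \tag{7}$$

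Over the coin toss at step $t$, the vector $\tilde r_t$ has mean $r_t$ and second moment $B\|r_t\|^2$.

Write $v_t=r_t+\sum_kp_k$ with $p_k\in\hat P_{t,k}(\zeta_t)$. If $H$ is the support function of this set and $x=x_{t-h_k}$, then

$$\langle p_k,z_t-w_*\rangle\le H(z_t-x)+H(x-w_*)=H(z_t-x)-H(w_*-x)+\omega_{t,k}.$$

Sum over $k$ and average over $\zeta_t$, which is drawn after $z_t$ and $x_t$. This gives

$$\langle\nabla\mathcal F(x_t),z_t-w_*\rangle\le\psi_t(z_t)-\psi_t(w_*)+\mathbb E_{\zeta_t}\Big[\langle r_t,z_t-w_*\rangle+\sum_k\omega_{t,k}\Big].$$

Taking expectations and applying (7) proves the lemma. ∎

## B Proof of Lemmas 3 and 4

Both proofs use the following bound. For measurable $A$ and $\|y\|\le\sigma/(4\Lambda)$,

$$\Pr[\zeta+y\in A]\le\Big(1+\frac{4\Lambda\|y\|}\sigma\Big)\Pr[\zeta\in A]+e^{-\Lambda}. \tag{8}$$

To see this, consider the half-space $\{u:\langle u,y\rangle\le2\Lambda\sigma\|y\|\}$. On it, the density ratio of $\zeta+y$ to $\zeta$ is at most $e^{2\Lambda\|y\|/\sigma}\le1+4\Lambda\|y\|/\sigma$. The point $\zeta+y$ lies outside it with probability at most $e^{-(2\Lambda-1)^2/2}\le e^{-\Lambda}$. Note also that $Ke^{-\Lambda}\le1/(4mT)$.

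*Proof of Lemma 3.* Let $A_j$ be the set of $u$ such that $j$ is active at $x+u$ but not at $x'+u+\tau e_j$. The event in the lemma is the union over $j$ of the events $\zeta+se_j\in A_j$. By (8), its probability is at most $2\sum_j\Pr[\zeta\in A_j]+1/(mT)$.

If $u\in A_j$, some piece $i$ exceeds $j$ at $x'+u+\tau e_j$. Therefore

$$g(x'+u)-\ell_j(x'+u)>\tau\langle a_j-a_i,e_j\rangle\ge\rho\tau.$$

The sets $A_j$ are disjoint up to null sets, because the slopes are distinct. Markov's inequality and (2) now give $\sum_j\Pr[\zeta\in A_j]\le D_g(x',x)/(\rho\tau)$. ∎

*Proof of Lemma 4.* Let $J=J_g(x+\zeta,s)$, $\gamma_j=g(w_*)-\ell_j(w_*)\ge0$ and $\pi_j=\Pr[j(x+\zeta)=j]$. For $i,j\in J$,

$$\langle a_i-a_j,w_*-x\rangle=[\ell_i(w_*)-\ell_j(w_*)]+[\ell_j(x)-\ell_i(x)]\le\gamma_j+2s+2\max_l|\langle a_l,\zeta\rangle|.$$

The left side is also at most $4R$, and it vanishes when $|J|=1$. By (1), the expectation in the lemma is at most

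$$\sum_j\Pr[j\in J,\ |J|\ge2]\,\min(\gamma_j,4R)+2s+2\Lambda\sigma. \tag{9}$$

Put $\mu=2\Lambda\tau/\rho=\sigma/(64\Lambda^2)$. Suppose $J$ contains $j$ and another piece $i$. Then $j$ is active at $x+\zeta+\mu e_j$. At $x+\zeta-\mu e_j$ we have $\ell_j-\ell_i\le2s-\rho\mu\le0$, so almost surely $j$ is not active there.

Let $A$ be the set of $u$ such that $j$ is active at $x+u-\mu e_j$. The event $\zeta\in A$ has probability at most $\pi_j$ and is contained in the event $\zeta+2\mu e_j\in A$. By (8),

$$\Pr[j\in J,\ |J|\ge2]\le\Pr[\zeta+2\mu e_j\in A]-\Pr[\zeta\in A]\le\frac{\pi_j}{8\Lambda}+e^{-\Lambda}.$$

Moreover, Jensen's inequality, (1) and (2) give

$$\sum_j\pi_j\gamma_j=g(w_*)-\mathbb E\,\ell_{j(x+\zeta)}(w_*+\zeta)+\mathbb E\langle a_{j(x+\zeta)},\zeta\rangle\le D_g(w_*,x)+\Lambda\sigma.$$

Thus (9) is at most $D_g(w_*,x)/(8\Lambda)+\sigma/8+R/(mT)+2\Lambda\tau+2\Lambda\sigma$. The lemma follows because $R/(mT)\le\sigma$, $2\Lambda\tau\le\sigma/64$ and $\Lambda\ge2$. ∎

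## C Proof of Lemma 5

We use two standard results.

- *Dual Sudakov inequality* [19]. For a seminorm $|\cdot|_*$ on $\mathbb R^d$ and $Z\sim N(0,I)$, the Euclidean unit ball can be covered by $\exp\big(C(\mathbb E|Z|_*)^2/\alpha^2\big)$ balls of $|\cdot|_*$-radius $\alpha$.
- *Truncated Dudley bound* [20]. Let $0\in V\subseteq[-2,2]^\nu$ have $\ell_\infty$ covering numbers $\mathcal N(\alpha)$. For independent uniform signs $\epsilon_i$ and $0<\alpha_0\le1$,

$$\mathbb E\sup_{v\in V}\Big|\sum_i\epsilon_iv_i\Big|\le C\nu\alpha_0+C\sqrt\nu\int_{\alpha_0}^2\sqrt{\ln\mathcal N(\alpha)}\,d\alpha.$$

By symmetrization, the quantity in the lemma is at most $4\,\mathbb EY^2/b^2$, where $Y=\sup_{\|u\|\le1}|\sum_i\epsilon_iH_{P^i}(u)|$. Condition on the polytopes, and let $\nu$ be the number that differ from $\{0\}$. If $\nu=0$, then $Y=0$.

Otherwise, let $|u|_*$ be the maximum of $|\langle y,u\rangle|$ over all their vertices $y$. Each $H_{P^i}$ is 1-Lipschitz for this seminorm, and $(\mathbb E|Z|_*)^2\le8\ln(2bK)$. The two results with $\alpha_0=\nu^{-1/2}$ give $\mathbb E_\epsilon Y\le C\sqrt\nu\ln^{3/2}(2bK)$.

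Each of the $\nu$ relevant signs changes $Y$ by at most 4, so $\operatorname{Var}_\epsilon Y\le4\nu$ by the Efron–Stein inequality. Hence $\mathbb E_\epsilon Y^2\le C\nu\ln^3(2bK)$. Finally, $\mathbb E\nu=b\Pr[P\ne\{0\}]$. ∎

## D Proof of Theorem 2

Let $n=8T$ and $K=16m$, and split $w\in\mathbb R^{nK}$ into blocks $w_1,\dots,w_n\in\mathbb R^K$. For independent uniform signs $\epsilon_{ij}$, define

$$g_i(w)=\max_{j\le K}\epsilon_{ij}w_{ij}.$$

The slopes are orthonormal, so each loss is $(K,1)$-separated. The point with $w_{ij}=-\epsilon_{ij}R/\sqrt{nK}$ shows that $\min_{\mathcal W}\mathcal G\le-R/\sqrt{nK}$.

Given a query $w$, the full oracle scans each block in order of decreasing $|w_{ij}|$, breaking ties by index. It stops at the first coordinate with $\epsilon_{ij}w_{ij}\ge0$, or at the last coordinate if there is none. This coordinate attains the maximum, and the oracle returns the average of the corresponding slopes.

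Reveal to the algorithm every scanned sign and all signs of each sampled loss. These determine the oracle answers, and the unrevealed signs remain independent and uniform.

Each newly revealed sign ends its scan with probability at least $1/2$. A full call therefore reveals at most $2n$ new signs in expectation. If $U$ is the number of blocks that are completely revealed at the end, then

$$\mathbb EU\le T+\frac{2mn}K=\frac n4.$$

Condition on the revealed signs and the algorithm's randomness, which fix $\bar w$. If block $i$ has an unrevealed sign $\epsilon_{ij}$, then $\mathbb Eg_i(\bar w)\ge\mathbb E\,\epsilon_{ij}\bar w_{ij}=0$. Every other block satisfies $g_i(\bar w)\ge-\|\bar w_i\|/\sqrt K$. By the Cauchy–Schwarz and Jensen inequalities,

$$\mathbb E\,\mathcal G(\bar w)\ge-\frac{R\,\mathbb E\sqrt U}{n\sqrt K}\ge-\frac R{2\sqrt{nK}}.$$

The expected error is thus at least $R/(2\sqrt{128mT})\ge R/(23\sqrt{mT})$ on average over the signs, and hence for some choice of them. ∎

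## E Proof of Theorem 3

Take $\Lambda=\lceil\log_2(4mT)\rceil$ and keep the definitions of $f_g$, $\mathcal F$, $D$ and $\Phi$. Convexity gives $\mathcal G\le\mathcal F\le\mathcal G+\Gamma\sigma$. The function $f_g$ is convex and $1/\sigma$-smooth [10], so

$$\|\nabla f_g(x)-\nabla f_g(x')\|^2\le2D_g(x',x)/\sigma. \tag{10}$$

**Lemma 6.** *For $\theta\in(0,1]$,*

$$\mathbb E_\zeta\|\nabla g(x+\zeta)-\nabla g(x'+\zeta)\|^2\le6\pi\theta\Gamma+\frac{6D_g(x',x)}{\theta\sigma}.$$

*Proof.* By mollification we may assume that $g$ is smooth. Write $\zeta=\zeta'+\zeta''$ with independent Gaussian terms, where $\zeta''\sim N(0,\theta^2\sigma^2I)$. Let $\bar g(w)=\mathbb Eg(w+\zeta'')$. Applying (10) at scale $\theta\sigma$ and averaging over $\zeta'$ gives

$$\mathbb E\|\nabla\bar g(x+\zeta')-\nabla\bar g(x'+\zeta')\|^2\le\frac{2D_g(x',x)}{\theta\sigma}.$$

Pisier's inequality [21] states that $\mathbb E\|V(Z)-\mathbb EV(Z)\|\le\frac\pi2\mathbb E\|\nabla V(Z)Z'\|$ for a smooth Lipschitz vector field $V$ and independent standard Gaussians $Z,Z'$. The Frobenius norm of a positive semidefinite matrix is at most its trace. Together with Gaussian integration by parts, these facts give

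$$\mathbb E\|\nabla g(x+\zeta)-\nabla\bar g(x+\zeta')\|\le\frac{\pi\theta\sigma}2\mathbb E\operatorname{tr}\nabla^2g(x+\zeta)=\frac{\pi\theta}2\mathbb E\langle\nabla g(x+\zeta),\zeta/\sigma\rangle\le\frac{\pi\theta\Gamma}2.$$

This difference has norm at most 2, so its second moment is at most $\pi\theta\Gamma$. The same holds at $x'$. Combining the three differences proves the lemma. ∎

**The algorithm.** If $m<8\Lambda$, SGD suffices. Otherwise let $m'=m/(8\Lambda)$, let $B=2^L$ be the largest power of two not exceeding $(m')^{2/3}$, and set

$$M=\Big\lfloor\frac T{3\Lambda B}\Big\rfloor,\qquad N=MB,\qquad q=\frac{m'}N,\qquad Q=qM.$$

Then $N\ge T/(6\Lambda)$, $q\le1$ and $Q^2\ge B$. Run Algorithm 1 with the same formulas for $h_k$ and $\beta_k$, and with the following changes.

Draw a loss $g^t$ for every $t\in(-N,N]$: at the start of the epoch if $t\le0$, and at step $t$ otherwise. Use the point prediction

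$$p_t(\zeta)=\sum_{k=0}^L\frac1{h_k}\sum_{t-h_k<t'\le t}\Big[\nabla g^{t'}(x_{t-h_k}+\zeta)-\mathbf 1_{k<L}\nabla g^{t'}(x_{t-2h_k}+\zeta)\Big]$$

and the model $\psi_t(z)=\langle\mathbb E_\zeta p_t(\zeta),z\rangle$. After computing $x_t$, draw $\zeta_t$, a Bernoulli variable $\chi_t$ with mean $q$, and one more loss $g$. Set $y_t=z_t-\eta\tilde r_t$, where

$$\tilde r_t=\frac{\chi_t}q\big[\nabla\mathcal G(x_{t-M}+\zeta_t)-p_t(\zeta_t)\big]+\nabla f_g(x_t)-\nabla f_g(x_{t-M}).$$

This uses $3N\Lambda\le T$ samples and $m/8$ full calls in expectation. The cap on full calls is handled as before.

**The analysis.** The conditional mean of $\nabla\psi_t+\tilde r_t$ is $\nabla\mathcal F(x_t)$. So (7) gives $\mathbb ES\le2R^2/\eta+\frac\eta2\sum_t\mathbb E\|\tilde r_t\|^2$.

The bracket in $\tilde r_t$ is a sum of $L+1$ sampling errors. Given $\zeta_t$ and the anchors of levels $k,\dots,L$, the $k$th error is that of an average of $h_k$ i.i.d. vectors. Use Lemma 6 with $\theta=1/Q$ for $k<L$, the Lipschitz bound for $k=L$, and (10) for the last two terms of $\tilde r_t$. Since $qh_k=Q2^k$,

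$$\mathbb E\|\tilde r_t\|^2\le C\Lambda\Big[\sum_{k<L}2^{-k}\Big(\frac\Gamma{Q^2}+\frac{\mathbb ED(x_{t-2h_k},x_{t-h_k})}\sigma\Big)+\frac1{QB}\Big]+\frac{4\,\mathbb ED(x_{t-M},x_t)}\sigma.$$

Summing over $t$ gives $\sum_t\mathbb E\|\tilde r_t\|^2\le C_2\Lambda\big(\mathbb E\mathcal D/\sigma+N\Gamma/B\big)$ for an absolute constant $C_2$. Choose

$$\eta=\frac{B\sigma}{2C_2\Lambda^2},\qquad \sigma=\frac{\Lambda R}{\sqrt{\Gamma BN}}.$$

Lemma 1 holds unchanged and again cancels $\mathcal D$, leaving

$$\frac1N\sum_t\mathbb E\,\Phi(x_t)\le\frac14\Phi(x_0)+C\Gamma\sigma.$$

After $\Lambda$ epochs, the expected error in $\mathcal G$ is at most $C\Gamma\sigma+CR/(mT)$. The theorem follows from $BN\ge m^{2/3}T/(C\Lambda^{5/3})$. ∎
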